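\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Open Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[2]{\lVert #1\rVert_{#2}}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Private Windows and Decaying Sums on Unbounded Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differentially private release of window counts and decaying sums from a stream that may never end. Tight bounds are known for running totals over a fixed horizon, but a long-running system must answer many different queries from one privacy budget. We determine, up to a universal constant, which combinations of errors are achievable by arbitrary mechanisms. The characterization covers every family of decay functions, pure and approximate privacy, every small failure probability, and expected maximum error. Under pure privacy and for fixed $\eps$, it shows that a window of length $w$ has optimal maximum error $\Theta(\log^2 w+\log n)$ over $n$ steps, improving on $O(\log w\log n)$. A decay function $g$ can be released forever with bounded mean squared error if and only if $\sum_\ell g(2^\ell)^{2/3}<\infty$. All windows can be released with root mean squared error $O(\log^{3/2}(w)(\log\log w)^c)$ if and only if $c>1$. Under approximate privacy the last rate becomes $\log(w)(\log\log w)^c$ with $c>1/2$. So the iterated logarithm in the counter of Jacobsen and Fawaz is unavoidable for every mechanism whose window errors do not grow with time. The upper bound is a tree mechanism with rejection-sampled noise. The lower bound hides a group of individuals on a random Cantor set.
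\end{abstract}

\section{Introduction}

\textit{Continual counting}~\cite{css,dnpr} asks for private running totals of a sensitive stream. Jacobsen and Fawaz~\cite{jf}, motivated by telemetry and public health, considered streams with no known end. They constructed a time-invariant (Toeplitz) mechanism with variance $O(\log^2(t)(\log\log t)^{1+\eta})$ at time $t$, and asked whether a Toeplitz mechanism can avoid the $\log\log t$ factor.

A doubling trick removes that factor, but time invariance has a benefit that the doubling trick lacks. A dashboard that has run for years mostly reports recent activity: weekly counts, monthly counts, or averages that discount the past. Under a doubling trick these answers get worse as the system ages. Under the mechanism of~\cite{jf}, a window of length $w$ has variance $O(\log^2(w)(\log\log w)^{1+\eta})$ at all times (Section~\ref{sec:ext}). This suggests a question about all mechanisms: \emph{which accuracies can be maintained at once, and indefinitely, for windows and decaying sums?}

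Bolot et al.~\cite{bolot} introduced these queries to differential privacy and left polylogarithmic gaps. The recent tight lower bounds for counting~\cite{bdl,hl} treat one query whose time scales all matter equally. They do not say how accuracy at one time scale trades against accuracy at another, or how error depends on the failure probability.

Our main contribution is an answer up to a universal constant. We give one algorithm whose only tuning parameter is a sequence of noise scales. For \textbf{every private mechanism}, some choice of this sequence matches its error on \textbf{every decay function simultaneously}. Optimal error rates then follow from elementary calculations with sequences (Table~\ref{tab}).

\section{Background and Related Work}

\subsection{Background}

\paragraph{Windows and Decaying Sums.} The input is a stream $x_1,x_2,\ldots$ of length $n\le\infty$, where $x_t\in\{0,1,2,\ldots\}$ counts the events in round $t$. We discuss binary streams in Section~\ref{sec:ext}. A \emph{decay function} is a non-increasing $g:\mathbb Z^+\to[0,1]$ with $g(1)=1$. Its decaying sum is
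\[
S^g_t(x)=\sum_{j=1}^t g(j)\,x_{t+1-j}.
\]
Running totals have $g\equiv1$, and the window of length $w$ has $g=1_{[1,w]}$. Every decaying sum is a mixture of windows~\cite{cs}. If $W\in\{1,\ldots,t\}$ is random with $\PP(W\ge j)=g(j)$ for $j\le t$, then
\begin{equation}\label{eq:mix}
S^g_t(x)=\E_W\,(x_{t-W+1}+\cdots+x_t).
\end{equation}
A mechanism for a family $\G$ of decay functions outputs an estimate $y^g_t$ for each $g\in\G$ and each time $t$. Its error is $e^g_t=y^g_t-S^g_t(x)$.

\paragraph{Differential Privacy under Continual Observation.} Two streams are neighbors if they differ in one round, by one event. Streams are fixed in advance. A mechanism $\M$ is $(\eps,\delta)$-DP if $\PP(\M(x)\in S)\le e^\eps\PP(\M(x')\in S)+\delta$ for all neighbors and all events $S$ that depend on finitely many outputs. Iterating gives group privacy:
\begin{equation}\label{eq:group}
\PP(\M(x)\in S)\le e^{k\eps}\big(\PP(\M(x')\in S)+\delta/\eps\big)\qquad\text{if }\nm{x-x'}1\le k.
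\end{equation}
Our algorithm is online. Our lower bounds allow the mechanism to be biased and nonlinear, and to see the whole stream in advance.

\subsection{Related Works}

The binary tree mechanism is due to Dwork et al.~\cite{dnpr} and Chan et al.~\cite{css}. Bolot et al.~\cite{bolot} adapted it to windows and to exponential and polynomial decay under pure DP. They also handled all window lengths together by giving each tree level its own budget, and our algorithm starts from that idea. Gaussian factorization mechanisms for counting and decaying sums appear in~\cite{fhu,huu23,huu24,hu}, along with lower bounds based on factorization norms.

For running totals, Henzinger et al.~\cite{huu23} determined the mean squared error at fixed $\delta>0$. Bairaktari, Dahl and Larsen~\cite{bdl} determined the expected maximum error for fixed $\delta>0$ and for $\delta=0$. Harrison and Leeman~\cite{hl} determined both errors across all regimes of $\delta$.

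The argument of~\cite{hl}, which is related to a decoder of Ghazi et al.~\cite{ghazi}, is the closest to our lower bound. It uses a uniformly random input, a $4$-ary tree, probes on non-adjacent children, a telescoping potential and a clipped martingale score, and we use all of these. We add three ingredients: a probe for each failure probability, a way to extract one sequence of noise scales from a whole family of queries, and a branching perturbation that makes the costs of different scales add up.

Our rejection step is related to private selection~\cite{lt}, and to methods that shorten error tails by correcting answers~\cite{su} or bounding the noise~\cite{dk}. The norm in our theorem is a form of the interpolation norm that describes moments of Rademacher sums~\cite{hit,ms}.

\begin{table}[t]
\caption{Errors for Fixed Privacy Parameters}\label{tab}
\centering
\resizebox{\textwidth}{!}{
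\begin{tabular}{@{}llccc@{}}
\toprule
Queries and error measure & Privacy & Earlier upper bound & Earlier lower bound & \textbf{Optimal error}\\
\midrule
One window, failure probability $e^{-p}$ & pure & $\sqrt p\log^{3/2}w+p\log w$~\cite{bolot} & $\min(w,p)$~\cite{bolot} & $\sqrt{\min(p,\log w)}\log^{3/2}w+p$\\
One window, maximum over $n$ steps & pure & $\log w\log n$~\cite{bolot} & $\log^2w+\log n$~\cite{bdl,dnpr,hl} & $\log^2w+\log n$\\
One decay function, RMSE & pure & special cases~\cite{bolot} & special cases~\cite{bolot,hl} & $\big(\sum_\ell g(2^\ell)^{2/3}\big)^{3/2}$\\
All windows, RMSE & pure & $\log^{3/2+\eta}w$~\cite{bolot} & $\log^{3/2}w$~\cite{hl} & $\log^{3/2}(w)(\log\log w)^{1+}$\\
All windows, RMSE & approx. & matching, implicit in~\cite{jf} & $\log w$~\cite{huu23} & $\log(w)(\log\log w)^{1/2+}$\\
All windows, with probability one & approx. & none known to us & $\log^{3/2}w$~\cite{bdl} & $\log^{3/2}(w)(\log\log w)^{1/2+}$\\
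\bottomrule
\end{tabular}}

\smallskip
\textit{RMSE is the root mean squared error at the worst time and input. An exponent $c+$ means that every exponent above $c$ is achievable and $c$ is not.}
\end{table}

\section{Overview of Results}

\subsection{Preliminaries and Notation}

Logarithms are natural unless marked, and $D=\log(1/\delta)$, so $D=\infty$ for pure DP. The letters $c,C$ in inequalities denote positive universal constants. Products and reciprocals of sequences are entrywise. The function $\clip_a$ is projection onto $[-a,a]$.

For $1\le p<\infty$ let $H_p(u)=pu^2/(1+pu)$, and let $H_\infty(u)=u$. Define
\[
\nm v{(p)}=\inf\Big\{a>0:\ \sum_\ell H_p(|v_\ell|/a)\le1\Big\}.
\]
Since $H_p$ is convex and increasing, this is a norm. It is invariant under permutations and monotone in $|v|$ and in $p$. Also $\nm v{(\infty)}=\nm v1$, and $\nm v{(2p)}\le2\nm v{(p)}$ because $H_{2p}(u)\le H_p(2u)$. From $\frac12\min(u,pu^2)\le H_p(u)\le\min(u,pu^2)$ we get three facts:
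\begin{gather}
\nm v{(p)}\le\min\big(\nm v1,\sqrt p\,\nm v2\big);\label{eq:n1}\\
\nm v{(p)}\le a\quad\Longrightarrow\quad\sum_{|v_\ell|>a/p}|v_\ell|\le2a\quad\text{and}\quad\sum_{|v_\ell|\le a/p}v_\ell^2\le2a^2/p;\label{eq:n2}\\
\tfrac12\sqrt{N\min(N,p)}\le\nm{\mathbf 1_N}{(p)}\le\sqrt{N\min(N,p)},\label{eq:n3}
\end{gather}
where $\mathbf 1_N$ consists of $N$ ones. In particular $\nm\cdot{(p)}$ is equivalent to $\nm\cdot2$ for fixed finite $p$.

A \emph{schedule} is a positive non-decreasing sequence $s=(s_\ell)_{0\le\ell\le\log_2n}$ with
\[
\nm{1/s}{(D)}\le1.
\]
By monotonicity, every schedule satisfies
\begin{equation}\label{eq:slow}
s_\ell\ge\nm{\mathbf 1_{\ell+1}}{(D)}.
\end{equation}
For a decay function $g$, write $\bar g=(g(2^\ell))_{0\le\ell\le\log_2n}$ and
\[
\Err(g,s)=\frac1\eps\Big(\nm{\bar g\,s}{(p)}+\min(p,D)\Big).
\]

\subsection{Main Result}

\begin{theorem}\label{thm}
Let $0<\eps\le1$, $0\le\delta\le e^{-22}\eps^2$, $1\le n\le\infty$ and $11\le p\le\infty$, with $\min(p,D)<\infty$. The following hold with a universal constant $C$.
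\begin{itemize}
\item \textbf{Achievability}: For every schedule $s$, Algorithm~\ref{alg} is $(\eps,\delta)$-DP and satisfies $\nm{e^g_t}{L_p}\le C\,\Err(g,s)$ for all inputs, all times and all decay functions. Hence $\PP(|e^g_t|>eC\,\Err(g,s))\le e^{-p}$.
\item \textbf{Optimality}: Suppose an $(\eps,\delta)$-DP mechanism for a family $\G$ satisfies $\PP(|e^g_t|>\alpha(g))\le e^{-p}$ for all inputs, all times and all $g\in\G$. Then there is one schedule $s$ such that $\Err(g,s)\le C\alpha(g)$ for all $g\in\G$.
\item \textbf{Maximum Error}: Let $p=11+\log n$. Then Algorithm~\ref{alg} satisfies $\E\sup_t|e^g_t|\le C\,\Err(g,s)$, and the conclusion of Optimality holds for every $(\eps,\delta)$-DP mechanism with $\E\sup_t|e^g_t|\le\alpha(g)$ for all inputs and all $g\in\G$.
\end{itemize}
\end{theorem}

By Chebyshev's inequality, the case $p=11$ also characterizes RMSE. The case $p=\infty$ concerns error bounds that hold with probability one. We prove the theorem in Section~\ref{sec:proof} and the following corollaries in Section~\ref{sec:ext}.

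\begin{corollary}[One window]\label{cor:one}
For $2\le w\le n$, the optimal error for the window of length $w$ at failure probability $e^{-p}$ is
\[
\Theta\Big(\eps^{-1}\Big(\log(w)\sqrt{\min(\log w,p)\min(\log w,D)}+\min(p,D)\Big)\Big).
\]
Setting $p=11+\log n$ gives the optimal expected maximum error.
\end{corollary}

With $w=n$ this gives the dependence of ordinary continual counting on its failure probability. The rates of~\cite{bdl,hl} are the cases $p=O(1)$ and $p=\Theta(\log n)$.

For the next two corollaries, take $n=\infty$ and treat $\eps$ and $\delta$ as constants. We consider three settings, with exponents related by $1/\nu=1/q+1/u$:
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Setting & $q$ & $u$ & $\nu$\\
\midrule
RMSE, $\delta>0$ & 2 & 2 & 1\\
RMSE, $\delta=0$ & 2 & 1 & 2/3\\
Error with probability one, $\delta>0$ & 1 & 2 & 2/3\\
\bottomrule
\end{tabular}
\end{center}

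\begin{corollary}[One decay function]\label{cor:decay}
In each setting the optimal error for $g$ is $\Theta\big((\sum_\ell g(2^\ell)^\nu)^{1/\nu}\big)$. In particular, bounded error is possible exactly when this series converges.
\end{corollary}

For example, $g(j)=(1+\log j)^{-b}$ with $1<b\le3/2$ can be released forever with bounded RMSE for every $\delta>0$, but by no pure DP mechanism.

\begin{corollary}[All windows]\label{cor:all}
Let $A$ be positive and non-decreasing. In each setting, some mechanism has error $O(A(w))$ for every window length $w$ at all times if and only if
\[
\sum_{i\ge0}\Big(\frac{2^{i/\nu}}{A(2^{2^i})}\Big)^u<\infty.
\]
Thus the rate $(\log w)^{1/\nu}(\log\log w)^b$ is achievable if and only if $b>1/u$.
\end{corollary}

\subsection{Technical Overview}\label{sec:overview}

\paragraph{The algorithm.} Suppose we add Laplace noise of scale about $s_\ell/\eps$ to every dyadic interval of length $2^\ell$. This gives the right variance, but its tails are too heavy. We shorten them by rejecting, with a suitable probability, noise vectors that give some window a large error. This costs little privacy, because one event changes the largest window error by at most one. To keep rejection feasible on an infinite stream, we apply it separately to finite parts of the tree.

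A dyadic interval of level $\ell$ has the form $(j2^\ell,(j+1)2^\ell]$ with $j\ge0$. The \emph{decomposition} of a window is the set of its maximal dyadic subintervals. These are disjoint, with at most two per level. Let $r=\min(p,D)$, and let $h_0\ge4$ be the least power of two that is at least $\sqrt r$. Put $h_i=2^ih_0$ and $b_i=h_i-h_0$. \emph{Band} $i$ consists of the levels in $[b_i,b_i+h_i)$. We use the bands with $b_i\le\log_2n$, and set
\[
\tau_0=h_0,\qquad\tau_i=s_{h_i/4}\ \ (i\ge1),\qquad\lambda_i=64\tau_i/\eps,\qquad B_i=8h_i\lambda_i.
\]
For a dyadic interval $R$ of level $b_i+h_i$, the \emph{cell} of $R$ is the set of its dyadic subintervals with level in band $i$. A \emph{piece} of a cell is a nonempty intersection of the cell with the decomposition of some window. For a vector $\xi$ indexed by a cell, let
\[
\Phi(\xi)=\max_{\text{pieces }P}|\xi(P)|,\qquad\text{where }\xi(P)=\sum_{I\in P}\xi_I.
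\]

\begin{algorithm}[t]
\caption{Tree Mechanism with Rejection}\label{alg}
\begin{algorithmic}
\Require Schedule $s$, parameters $\eps,\delta,p$
\For{$t=1,2,\ldots$}
\State Receive $x_t$
\For{each dyadic interval $I$ ending at $t$}
\If{the cell containing $I$, in band $i$ say, has no noise yet}
\Repeat
\State Draw independent Laplace variables $\xi$ of scale $\lambda_i$ for the whole cell
\State Reject if $p>D$ and $\Phi(\xi)>2B_i$
\State Otherwise accept with probability $\exp(-r(\Phi(\xi)/B_i-1)_+)$
\Until{accepted}
\EndIf
\State Publish $\xi_I+\sum_{j\in I}x_j$
\EndFor
\State Estimate each window by adding the published values in its decomposition
\State Estimate $S^g_t$ by mixing the window estimates as in \eqref{eq:mix}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The lower bound.} Given any mechanism, we define a number $z_\ell$ that measures how many events are needed to produce a visible change at scale $4^\ell$. A telescoping argument shows that the errors are at least those predicted by the sequence $z$. It remains to show that a constant multiple of $z$ is a schedule.

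Consider pure DP with $\eps=1$. One cluster of $k$ events reveals about one bit of its location at each level with $z_\ell\le k$, and privacy allows it to reveal $O(k)$ bits. This gives only $z_\ell=\Omega(\ell)$, which does not make $\sum1/z_\ell$ converge. We instead let a cluster of $K$ events split as it descends the tree, so that at level $\ell$ it has about $K/z_\ell$ parts of size about $z_\ell$. Each part reveals about one bit at each level. The total is about $K\sum1/z_\ell$ bits, and it must be $O(K)$. Capping $K$ at about $D$ gives the right condition for approximate DP.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\paragraph{Achievability.} This part uses only $\eps\le1$ and $p,D\ge11$.

\medskip\noindent\textit{One cell.} Drop the band index. A piece has at most $2h$ members. It is determined by which level-$b$ subintervals of $R$ lie in the window, so there are at most $4^h$ pieces. A Laplace variable $\xi_I$ of scale $\lambda$ has $\E e^{\xi_I/(2\lambda)}=4/3$. Before rejection, therefore,
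\[
\PP(\Phi>B)\le2\cdot4^h(4/3)^{2h}e^{-4h}\le e^{-h}.
\]
So a draw is accepted with probability at least $1-e^{-h}$. The accepted noise is symmetric, its density is at most $(1-e^{-h})^{-1}$ times the Laplace density, and
\begin{equation}\label{eq:tail}
\PP(\Phi>(1+a)B)\le2e^{-h}e^{-ra}\qquad(a\ge0).
\end{equation}
These statements hold with or without the hard cutoff at $2B$.

We claim that for every piece $P$ and every $1\le q\le2p$,
\begin{equation}\label{eq:mom}
\nm{\xi(P)}{L_q}\le C\lambda\sqrt{h\min(q,h)}.
\end{equation}
For $q\le h$, use the density bound and Bernstein's inequality in its moment form: independent unit Laplace variables $\chi_j$ satisfy
\begin{equation}\label{eq:bern}
\Big\lVert\sum_ja_j\chi_j\Big\rVert_{L_q}\le C\big(\sqrt q\,\nm a2+q\nm a\infty\big).
\end{equation}
For $q>h$ it suffices that $\nm\Phi{L_q}\le CB$. If $p>D$, this follows from the cutoff. Otherwise $r=p\ge q/2$, and it follows from \eqref{eq:tail}.

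\medskip\noindent\textit{Privacy.} Let $x,x'$ differ at time $j$. Finitely many outputs involve finitely many cells, and we may suppose these cells are published in full, padding the stream with zeros if needed. Cells have independent noise, and only one cell per band involves time $j$. We restrict attention to those cells, and at first omit the hard cutoff.

The normalizing constants do not depend on the input. So the log likelihood ratio is $Z+Z'$, where $Z$ comes from the Laplace densities and $Z'$ from the acceptance probabilities.

The members of a piece are disjoint, so for a fixed output the two values of $\Phi$ differ by at most $1$. By \eqref{eq:n3} and \eqref{eq:slow} we have $\tau_i\ge\sqrt r/4$. Also $h_i\ge2^i\sqrt r$. Hence
\[
|Z'|\le\sum_i\frac r{B_i}=\frac\eps{512}\sum_i\frac r{h_i\tau_i}\le\frac\eps{64}.
\]
For each level $\ell$ of band $i$, put $a_\ell=1/\lambda_i$. For $i\ge1$ we have $1/\tau_i\le1/s_\ell$ on the $h_i/8$ levels $\ell\in[h_i/8,h_i/4)$, and these ranges are disjoint. Since $h_0/\tau_0=1$, the triangle inequality gives $\nm a{(D)}\le(1+8)\eps/64=:\eps'$.

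Before rejection, $Z$ is a sum of independent terms $Z_\ell$ with $|Z_\ell|\le a_\ell$ and $\E Z_\ell=a_\ell+e^{-a_\ell}-1\le a_\ell^2/2$. If $\delta=0$, then $Z\le\eps'$ always and we are done. Otherwise apply \eqref{eq:n2}. The terms with $a_\ell>\eps'/D$ contribute at most $2\eps'$. The others have $\sum a_\ell^2\le2\eps'^2/D$, so their total mean is at most $\eps'$. By Hoeffding's inequality they exceed it by $4\eps'$ with probability at most $e^{-4D}$. As $\prod_i(1-e^{-h_i})\ge1/2$, after rejection we have $Z+Z'\le7\eps'+\eps/64=\eps$ except with probability $2\delta^4$. This gives $(\eps,2\delta^4)$-DP.

The cutoff is used only when $r=D$. By \eqref{eq:tail}, it changes the joint law of these cells by at most $2\delta\sum_ie^{-h_i}\le\delta/25$ in total variation. Since $2\delta^4+(1+e)\delta/25\le\delta$, the algorithm is $(\eps,\delta)$-DP.

\medskip\noindent\textit{Accuracy.} Write $e^g_t=\sum_iE_i$, where $E_i$ collects the noise from band $i$. The $E_i$ are independent and symmetric. A window uses band $i$ only if its length is at least $2^{b_i}$. It uses the cell of $R$ only if it meets $R$ without containing it, which happens for at most two cells per band. By \eqref{eq:mix}, \eqref{eq:mom} and Minkowski's inequality,
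\[
\nm{E_i}{L_q}\le Cv_i\sqrt{h_i\min(q,h_i)}\qquad(q\le2p),\qquad\text{where }v_i=g(2^{b_i})\lambda_i.
\]
In particular $\nm{E_0}{L_p}\le Ch_0^2/\eps\le Cr/\eps$.

For $i\ge1$ we have $b_i\ge h_i/2$, so $v_i\le64\,g(2^\ell)s_\ell/\eps$ for all $\ell\in[h_i/4,h_i/2)$. Thus the vector that lists $v_i$ with multiplicity $h_i$, for each $i\ge1$, has $(p)$-norm at most $a:=256\nm{\bar gs}{(p)}/\eps$. Apply \eqref{eq:n2} to it. The bands with $v_i>a/p$ contribute at most $C\sum h_iv_i\le Ca$ in $L_p$. This finishes the case $p=\infty$.

For finite $p$, choose an even integer $q\in[p,2p]$ and expand the $q$th moment of the sum over the remaining bands. Odd moments vanish. The even moments of $E_i$ up to order $q$ are at most those of a centered Gaussian with variance $Ch_iv_i^2$. So this sum has $L_q$ norm at most $C(p\sum h_iv_i^2)^{1/2}\le Ca$. Altogether $\nm{e^g_t}{L_p}\le C\,\Err(g,s)$.

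\paragraph{Optimality.} The main step concerns binary streams. Call an interval $J$ \emph{clean for $g$} if at most a fraction $\frac12e^{-p/2}$ of the times $t\in J$ have $|e^g_t|>\alpha(g)$.

\begin{proposition}\label{prop}
Let $\eps\ge1$, $0\le\delta\le1/1600$, $1\le p\le\infty$ and $n\le\infty$. Let $\M$ be an $(\eps,\delta)$-DP mechanism for $\G$ on binary streams. Suppose that for each input, each $g\in\G$ and each finite interval $J$, the interval is clean for $g$ with probability at least $0.99$. Then some schedule $s$ satisfies
\[
\nm{\bar gs}{(p)}\le C_\eps(\alpha(g)+1)\qquad\text{for all }g\in\G,
\]
where $C_\eps$ depends only on $\eps$.
\end{proposition}

\begin{proof}
Until Step 6, assume that $n$, $p$ and $\G$ are finite and that $n\ge8$. Replacing $\alpha$ by $\alpha+1$, assume $\alpha\ge1$. If $g\equiv1$ is not in $\G$, add it with the answer $0$ and $\alpha=n$. Let $m$ be the largest integer with $4^m\le n/2$. In Steps 1--5, levels $\ell$ range over $0,\ldots,m-1$. Let $X$ be uniform on $\{0,1\}^n$, and let $e^g$ be the errors of $Y=\M(X)$.

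\medskip\noindent\textit{Step 1: probes.} Fix $g$, and write $\alpha=\alpha(g)$ and $\theta=p/(8\alpha)$. For $v\in\mathbb R^n$ and an interval $J$, define
\[
\mu_J(v)=\frac1\theta\log\Big(\frac1{|J|}\sum_{t\in J}\exp\big(\theta\clip_{2\alpha}(v_t)\big)\Big)\in[-2\alpha,2\alpha].
\]
This is non-decreasing in $v$. Moreover, if $J$ is clean and $v\ge e^g+a$ on $J$ for some $a\ge0$, then
\begin{equation}\label{eq:shift}
\mu_J(v)\ge\mu_J(e^g)+\tfrac12\min(a,\alpha).
\end{equation}
Indeed, every summand lies in $[e^{-p/4},e^{p/4}]$, so the times with $|e^g_t|\le\alpha$ carry at least half of the sum for $e^g$. Their summands grow by a factor of at least $e^{\theta\min(a,\alpha)}$, and no summand shrinks. Now use $(1+e^y)/2\ge e^{y/2}$.

For an interval $I$ of length $4^{\ell+1}$ with consecutive quarters $J_0,J_1,J_2,J_3$, put
\[
\Delta^g_I(v)=\mu_{J_2}(v)-\mu_{J_0}(v).
\]
Let $d_\ell(g)=\E|\Delta^g_I(e^g)|$, where $I$ is an independent, uniformly random cyclic interval of this length modulo $n$. We claim that
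\begin{equation}\label{eq:energy}
\nm{d(g)}{(p)}\le64\,\alpha(g).
\end{equation}
Pair $J_0$ with $J_2$ and $J_1$ with $J_3$. By concavity of the logarithm,
\[
\mu_I-\frac14\sum_{j=0}^3\mu_{J_j}\ \ge\ \frac1{2\theta}\log\cosh\frac{\theta\Delta^g_I}2\ \ge\ \frac1{16\theta}H_1(\theta|\Delta^g_I|).
\]
The last inequality is $\log\cosh(y/2)\ge H_1(y)/8$, which follows by comparing derivatives and using $\tanh y\ge y/(1+y)$. Average over the $n$ positions of $I$ and sum over $\ell$. The left side telescopes to at most $4\alpha$. Jensen's inequality then gives $\sum_\ell H_1(\theta d_\ell)\le8p$. Since $H_1(py)=pH_p(y)$, this says $\sum_\ell H_p(d_\ell/(8\alpha))\le8$, and convexity gives \eqref{eq:energy}.

\medskip\noindent\textit{Step 2: one sequence for all queries.} Put $\gamma_\ell(g)=g(2\cdot4^\ell)$ and
\[
\rho_\ell=\min\{d_\ell(g)/\gamma_\ell(g):\ g\in\G,\ \gamma_\ell(g)>0\}.
\]
Let $g_\ell$ attain the minimum. Let $\tilde\rho$ be the sequence of slopes of the greatest convex minorant of the partial sums of $\rho$. Then $\tilde\rho$ is nonnegative and non-decreasing. The levels split into consecutive blocks on which $\tilde\rho$ is constant. Within a block, the initial partial sums of $\rho-\tilde\rho$ are nonnegative and the full sum is zero.

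Fix $g\in\G$ and $a>0$, and write $\gamma=\gamma(g)$. By convexity,
\[
H_p(\gamma_\ell\rho_\ell/a)\ge H_p(\gamma_\ell\tilde\rho_\ell/a)+c_\ell(\rho_\ell-\tilde\rho_\ell),\qquad c_\ell=\frac{\gamma_\ell}aH_p'(\gamma_\ell\tilde\rho_\ell/a).
\]
The coefficients $c_\ell$ are non-increasing on each block, so summation by parts gives $\sum c_\ell(\rho_\ell-\tilde\rho_\ell)\ge0$. Since $\gamma_\ell\rho_\ell\le d_\ell(g)$, we conclude that
\begin{equation}\label{eq:dom}
\nm{\gamma(g)\tilde\rho}{(p)}\le\nm{\gamma(g)\rho}{(p)}\le64\,\alpha(g)\qquad\text{for all }g\in\G.
\end{equation}
Set $z_\ell=1+\tilde\rho_\ell$. As $H_p(2)>1$, no entry of a vector exceeds twice its $(p)$-norm. So \eqref{eq:dom} gives
\begin{equation}\label{eq:entry}
\gamma_\ell(g)z_\ell\le129\,\alpha(g).
\end{equation}
Define
\[
k=\max\Big(1,\frac D{2\eps}\Big),\qquad F(z)=\frac{\min(k,z)}{z^2},\qquad Q=\sum_\ell F(z_\ell).
\]
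Steps 3--5 show that $Q\le C\eps$. For this purpose we may assume $Q\ge2$.

\medskip\noindent\textit{Step 3: a random Cantor set.} Let $k_0=1$. If $2k_\ell\le\min(k,z_\ell)$, call $\ell$ a \emph{splitting level} and set $k_{\ell+1}=2k_\ell$. Otherwise call it a \emph{choice level} and set $k_{\ell+1}=k_\ell$. Since $z$ is non-decreasing, $k_\ell\le\min(k,z_\ell)$ at every level. Put $K=k_m\le k$.

Start with one active interval of length $4^m$, whose first point is uniform on $\{1,\ldots,\lceil n/2\rceil\}$. It lies within $\{1,\ldots,n\}$. Refine each active interval $I$ of length $4^{\ell+1}$ as follows.
\begin{itemize}
\item At a splitting level, activate both of its quarters $J_1$ and $J_3$.
\item At a choice level, draw an independent uniform sign $\zeta_I$. Activate $J_1$ if $\zeta_I=1$ and $J_3$ if $\zeta_I=-1$. We call such an $I$ a \emph{choice node}.
\end{itemize}
Write $\mathcal U$ for all this randomness, which is independent of $(X,Y)$. The active intervals of length one form a set $U=\{u_1<\cdots<u_K\}$. A choice level $\ell$ has $K/k_\ell$ choice nodes, each containing $k_\ell$ points of $U$.

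The shape of the tree of active intervals is deterministic. List the choice nodes in depth-first order, visiting parents first and going from left to right. Then the starting point and the signs that precede $\zeta_I$ determine both the position of $I$ and all points of $U$ to the left of $I$. Also, each node in this list takes any given position with probability at most $2/n$.

Give a choice node at level $\ell$ the weight $\omega_I=k_\ell/z_\ell\le1$. The splitting levels contribute at most $\sum1/(2k_\ell)\le1$ to $Q$, because $k_\ell$ doubles at each of them. At choice levels, $k_\ell>\frac12\min(k,z_\ell)$. Therefore
\begin{equation}\label{eq:V}
V:=\sum_I\omega_I^2=K\sum_{\ell\text{ choice}}\frac{k_\ell}{z_\ell^2}\ \ge\ \frac{K(Q-1)}2\ \ge\ \frac{KQ}4.
\end{equation}

We now define a score $T(\mathcal U,b,x,y)$ for $b\in\{0,1\}^K$, $x\in\{0,1\}^n$ and an output $y$. For a choice node $I$ at level $\ell$, abbreviate $g=g_\ell$ and $\gamma=\gamma_\ell(g_\ell)$. Obtain $x^I$ from $x$ by adding $b_j$ at time $u_j$ for every $u_j$ to the left of $I$. Set
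\[
\psi_I=\clip_1\Big(\frac{\Delta^g_I\big(y^g-S^g(x^I)\big)}{400\,\gamma z_\ell}\Big),\qquad T=\sum_I\omega_I\zeta_I\psi_I.
\]
For fixed $(b,x,y)$, the value $\psi_I$ is determined before $\zeta_I$ is revealed. By Azuma's inequality,
\begin{equation}\label{eq:azuma}
\PP_{\mathcal U}\big(T(\mathcal U,b,x,y)\ge a\big)\le e^{-a^2/(2V)}\qquad(a\ge0).
\end{equation}

\medskip\noindent\textit{Step 4: accuracy makes the score large.} Let $X^0$ be $X$ with the coordinates in $U$ set to zero, and let $T^*=T(\mathcal U,X|_U,X^0,Y)$. With these arguments, the residual at a time $t\in I$ is
\[
Y^g_t-S^g_t(x^I)=e^g_t+\sum_{j\in U\cap I,\ j\le t}X_j\,g(t+1-j).
\]
The added sum vanishes on $J_0$. If $\zeta_I=-1$, it also vanishes on $J_2$. If $\zeta_I=1$, it is at least $\gamma\sum_{j\in U\cap I}X_j$ on $J_2$. Put $\psi^0_I=\clip_1(\Delta^g_I(e^g)/(400\gamma z_\ell))$. In both cases $\zeta_I\psi_I\ge\zeta_I\psi_I^0$.

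Call $I$ \emph{good} if the following four conditions hold:
\begin{enumerate}
\item $\zeta_I=1$;
\item at least half of the $k_\ell$ bits of $X$ on $U\cap I$ are ones;
\item $J_2$ is clean for $g$;
\item $|\Delta^g_I(e^g)|\le200\,\gamma z_\ell$.
\end{enumerate}
At a good node, \eqref{eq:shift} and \eqref{eq:entry} show that the added sum raises $\Delta^g_I$ by at least $\frac12\min(\gamma k_\ell/2,\alpha(g))\ge\gamma k_\ell/258$. Since $|\psi^0_I|\le1/2$, we get $\psi_I\ge\psi^0_I+c_0\omega_I$ with $c_0=1/(258\cdot400)$. Hence
\[
T^*\ge N+c_0G,\qquad\text{where }N=\sum_I\omega_I\zeta_I\psi^0_I\ \text{ and }\ G=\sum_{I\text{ good}}\omega_I^2.
\]
Conditions 1 and 2 hold together with probability at least $1/4$. Condition 3 fails with probability at most $1/100$. By the bound on the position of $I$, we have $\E|\Delta^g_I(e^g)|\le2d_\ell(g)=2\gamma\rho_\ell$, so condition 4 fails with probability at most $\rho_\ell/(100z_\ell)$. On each block of Step 2, $z$ is constant and $\rho$ has the same sum as $\tilde\rho$. Therefore
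\[
K\sum_{\ell\text{ choice}}\frac{k_\ell}{z_\ell^2}\cdot\frac{\rho_\ell}{z_\ell}\ \le\ K\sum_\ell F(z_\ell)\frac{\rho_\ell}{z_\ell}\ =\ K\sum_\ell F(z_\ell)\frac{\tilde\rho_\ell}{z_\ell}\ \le\ KQ\ \le\ 4V.
\]
It follows that $\E G\ge(\frac14-\frac1{100}-\frac4{100})V=V/5$. Since $G\le V$, we get $\PP(G\ge V/10)\ge1/10$.

Given $(X,Y)$, the sum $N$ is a martingale, so $\E N^2\le V$. If $V<8000/c_0^2$, then \eqref{eq:V} already gives $Q\le C$. Otherwise Chebyshev's inequality gives $\PP(N<-c_0V/20)\le1/20$, and so
\begin{equation}\label{eq:power}
\PP(T^*\ge c_0V/20)\ge1/20.
\end{equation}

\medskip\noindent\textit{Step 5: privacy makes the score small.} The streams $X$ and $X^0$ differ in at most $K$ places. The additive term in group privacy is at most $\sqrt\delta$: either $K=1$, or $K\eps\le D/2$ and \eqref{eq:group} applies. Write $x+b_U$ for $x$ with $b$ added on $U$. For $a\ge0$,
\begin{align*}
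\PP(T^*\ge a)&=\E_{\mathcal U}\sum_b\ \sum_{x:\,x|_U=0}2^{-n}\,\PP_\M\big(T(\mathcal U,b,x,\M(x+b_U))\ge a\big)\\
&\le\sqrt\delta+e^{K\eps}\sum_b\ \sum_{x\in\{0,1\}^n}2^{-n}\,\PP_{\mathcal U,\M}\big(T(\mathcal U,b,x,\M(x))\ge a\big)\\
&\le\tfrac1{40}+(2e^\eps)^Ke^{-a^2/(2V)}.
\end{align*}
The second line applies group privacy and then drops the restriction on $x$. The third uses \eqref{eq:azuma}, since $\M(x)$ is independent of $\mathcal U$ for fixed $x$. Comparing with \eqref{eq:power} gives $c_0^2V/800\le K(\eps+\log2)+\log40$. By \eqref{eq:V}, $Q\le C\eps$.

\medskip\noindent\textit{Step 6: the schedule.} Since $D\le2\eps k$, we have $\sum_\ell H_D(1/z_\ell)\le2\eps Q$, and hence $\nm{1/z}{(D)}\le C_\eps$. At most $4Q$ levels have $z_\ell<2$, and $z_\ell\le2\tilde\rho_\ell$ at all others. So \eqref{eq:dom} gives $\nm{\gamma(g)z}{(p)}\le128\alpha(g)+4Q$.

We convert to binary levels, noting that $\lfloor\log_2n\rfloor\le2m+2$. Let $s'_j=1$ for $j\le2$, and $s'_j=z_{\lfloor(j-3)/2\rfloor}$ for $3\le j\le\log_2n$. Then $s'$ is non-decreasing, and
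\[
\nm{1/s'}{(D)}\le3+2\nm{1/z}{(D)},\qquad\nm{\bar gs'}{(p)}\le3+2\nm{\gamma(g)z}{(p)}.
\]
For $n<8$ simply take $s'\equiv1$. For a suitable $C'_\eps\ge1$, the sequence $s_j=C'_\eps\min(s'_j,2^j)$ is a schedule with the required bound. It remains a schedule for any longer horizon when extended by $s_j=C'_\eps2^j$.

Finally, let $n$, $p$ and $\G$ be arbitrary. The hypothesis passes to all finite $n'\le n$ (pad the input with zeros), finite $p'\le p$ and finite $\G'\subseteq\G$. For each such triple, consider the schedules in the compact space $\prod_j[1,C'_\eps2^j]$ that satisfy the conclusion for $(n',p',\G')$. These sets are closed and nonempty, and they shrink as the triple grows. So they have a common point, and it satisfies the conclusion for $(n,p,\G)$.
\end{proof}

We now deduce Optimality. Let $M=\lfloor1/\eps\rfloor\ge1/(2\eps)$. By \eqref{eq:group}, the mechanism $x\mapsto\M(Mx)/M$ on binary streams is $(1,\sqrt\delta)$-DP, because $e\delta/\eps\le\sqrt\delta$. Its error thresholds are $\alpha(g)/M$. By Markov's inequality, an interval fails to be clean with probability at most $2e^{-p/2}<0.01$. Proposition~\ref{prop} gives a schedule for the parameter $D/2$. Doubling it gives a schedule $s$ for $D$ with
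\begin{equation}\label{eq:main}
\nm{\bar gs}{(p)}\le C(\eps\alpha(g)+1)\qquad\text{for all }g\in\G.
\end{equation}
It remains to show that $\eps\alpha(g)\ge c\min(p,D)$. Let $k=\lfloor2\alpha(g)\rfloor+1$, and compare the zero stream with the stream that has $k$ events at time $1$. Applying \eqref{eq:group} to the event $|y^g_1-k|\le\alpha(g)$ gives $\frac12\le e^{k\eps}(e^{-p}+e^{-D/2})$. Hence
\begin{equation}\label{eq:two}
2\eps\alpha(g)\ge\min(p,D/2)-\log4-1\ge c\min(p,D),
\end{equation}
since $\min(p,D/2)\ge11$. Together, \eqref{eq:main} and \eqref{eq:two} prove Optimality.

\paragraph{Maximum Error.} For finite $n$ we have $\E\max_t|e^g_t|\le n^{1/p}\max_t\nm{e^g_t}{L_p}$ and $n^{1/p}\le e$. For $n=p=\infty$, the bound from Achievability holds almost surely at all times. This proves the upper bound.

For the converse, with probability at least $0.99$ no error for $g$ exceeds $100\alpha(g)$. So Proposition~\ref{prop} applies with these thresholds, and \eqref{eq:main} follows as before. Markov's inequality and \eqref{eq:two} with $p=11$ give $\eps\alpha(g)\ge c$.

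Now put $k=\lfloor4\alpha(g)\rfloor+1$ and fix a finite $n'\le n$. Let $x^{(j)}$ have $k$ events at time $j$ and no others. For $j<j'\le n'$, the true answers for $x^{(j)}$ and $x^{(j')}$ differ by $k$ at time $j$. So the $n'$ events $\{\max_{t\le n'}|y^g_t-S^g_t(x^{(j)})|\le2\alpha(g)\}$ are disjoint. One of them has probability at most $1/n'$ on the zero stream, and it has probability at least $1/2$ on its own stream. By \eqref{eq:group}, $k\eps\ge\min(\log n',D/2)-\log4$. Combining the two bounds gives $\eps\alpha(g)\ge c\min(p,D)$. This completes the proof of Theorem~\ref{thm}.\hfill$\square$

\section{Implementation and Extensions}\label{sec:ext}

\paragraph{Choosing the schedule.} We may allow infinite entries in a schedule, with $0\cdot\infty=0$, because $3\min(s_\ell,2^\ell)$ is again a schedule.

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Here $\bar g$ consists of $N=\lfloor\log_2w\rfloor+1$ ones followed by zeros. Take $s_\ell=\nm{\mathbf 1_N}{(D)}$ for $\ell<N$, and $s_\ell=\infty$ afterwards. Then $\nm{\bar gs}{(p)}=\nm{\mathbf 1_N}{(D)}\nm{\mathbf 1_N}{(p)}$. Applying \eqref{eq:slow} to the upper half of these $N$ levels shows that no schedule does better by more than a constant factor. Now use \eqref{eq:n3}.
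\end{proof}

In the three settings of the other corollaries, $\nm\cdot{(p)}$ is equivalent to $\nm\cdot q$, $\nm\cdot{(D)}$ is equivalent to $\nm\cdot u$, and $\min(p,D)$ is a constant.

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
H\"older's inequality gives $1\le\nm{\bar g}\nu\le\nm{\bar gs}q\nm{1/s}u$. When $\nm{\bar g}\nu$ is finite, the second inequality is an equality for $s_\ell$ proportional to $g(2^\ell)^{-\nu/u}$, and this sequence is non-decreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Write $A_i=A(2^{2^i})$. If a mechanism exists, Theorem~\ref{thm} gives a schedule with $2^{(i-1)/q}s_{2^{i-1}}=O(A_i)$ for $i\ge1$. Since $\sum_\ell s_\ell^{-u}<\infty$, Cauchy condensation gives $\sum_i2^is_{2^{i-1}}^{-u}<\infty$. So the stated series converges.

Conversely, suppose it converges, and put $a_i=\sup_{j\ge i}2^{j/q}/A_j$. Then
\[
\sum_i2^ia_i^u\le\sum_i2^i\sum_{j\ge i}(2^{j/q}/A_j)^u\le2\sum_j(2^{j/\nu}/A_j)^u<\infty.
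\]
Set $s_\ell=1/a_i$ for $2^i\le\ell<2^{i+1}$, and $s_0=s_1$. A constant multiple of $s$ is a schedule. A window with $2^i\le\log_2w<2^{i+1}$ has error $O(2^{i/q}/a_i+1)=O(A(w))$.
\end{proof}

\paragraph{Binary streams.} Proposition~\ref{prop} is stated for binary streams. So the lower bounds of Corollaries~\ref{cor:decay} and~\ref{cor:all} hold for binary streams, for every fixed $\eps$ and every $\delta\le1/1600$. So does the first term in Corollary~\ref{cor:one}. We used larger counts only to obtain the factor $1/\eps$ and the term $\min(p,D)$.

\paragraph{Running time.} A cell in band $i$ has fewer than $2^{h_i+1}$ members and at most $4^{h_i}$ pieces. Each draw is accepted with probability above $0.98$, and the cell is not needed before time $2^{h_i-h_0}$. The first $t$ rounds therefore take expected time polynomial in $t$ and $2^{\sqrt r}$. If only RMSE matters, rejection can be omitted, since \eqref{eq:mom} with $q=2$ holds for plain Laplace noise.

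\paragraph{Errors that grow with time.} Queries such as running totals have no error bound that is uniform in time. The characterization extends to them.

\begin{corollary}
Let $n=\infty$ and $p\le D$ in Theorem~\ref{thm}. Suppose an $(\eps,\delta)$-DP mechanism satisfies $\PP(|e^g_t|>\alpha(g,t))\le e^{-p}$ for all inputs, all times and all $g\in\G$, where $\alpha$ is non-decreasing in $t$. Then an $(\eps,\delta)$-DP mechanism built from Algorithm~\ref{alg} has $\nm{e^g_t}{L_p}\le C\alpha(g,t)$ for all $g\in\G$ and all $t$.
\end{corollary}

\begin{proof}
Optimality at horizon $2^i$ gives a schedule $s^{(i)}$ with $\Err(g,s^{(i)})\le C\alpha(g,2^i)$. Following the hybrid construction of~\cite{css}, run Algorithm~\ref{alg} on each epoch $[2^i,2^{i+1})$ with schedule $s^{(i)}$ and budget $(\eps/2,\delta)$. Also publish each epoch total with Laplace noise of scale $2/\eps$. This is $(\eps,\delta)$-DP.

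Let $t$ lie in epoch $i$. A window ending at $t$ consists of a part of epoch $i$, some complete earlier epochs, and a proper suffix of at most one more. We bound their contributions to the mixture \eqref{eq:mix} separately.

The parts in epoch $i$ form a mixture of windows no longer than $W$, and so do the suffixes of epoch $i-1$. The accuracy proof used only $\PP(W\ge j)\le g(j)$, so each contributes $O(\alpha(g,t))$.

A suffix of some epoch $j\le i-2$ occurs with total probability at most $g(2^{i-1})$. It has error $O(\Err(1,s^{(j)}))$, and $g(2^{i-1})\Err(1,s^{(j)})\le\Err(g,s^{(j)})$. So these suffixes also contribute $O(\alpha(g,t))$.

The total of epoch $j$ has coefficient at most $g(2^j)$. By \eqref{eq:bern}, the totals contribute $O((\sqrt p\,\nm{\bar g}2+p)/\eps)$, where $\bar g$ is taken at horizon $2^i$. Since $s^{(i)}\ge1/2$, we may apply \eqref{eq:n2} to $\bar g$ with $a=2\nm{\bar gs^{(i)}}{(p)}+p$. All entries of $\bar g$ are at most $a/p$, so $\sqrt p\,\nm{\bar g}2\le\sqrt2\,a=O(\eps\,\alpha(g,t))$.
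\end{proof}

\paragraph{Toeplitz mechanisms.} The counter of~\cite{jf} adds noise with generating function $f_L$. For its parameters $(-\frac12,-\frac{1+\eta}2)$, the defining formula gives, throughout the unit disc,
\[
|f_L(z)|^2=O\Big(\frac1{|1-z|}\,\log\frac{20}{|1-z|}\,\Big(\log\log\frac{20}{|1-z|}\Big)^{1+\eta}\Big).
\]
Estimate a window by subtracting two outputs. By Parseval's theorem, the variance at any time is at most a constant times
\[
\int_{-\pi}^\pi\min(1,w^2\vartheta^2)\,|f_L(e^{i\vartheta})|^2\,d\vartheta=O\big(\log^2(w)(\log\log w)^{1+\eta}\big).
\]
Corollary~\ref{cor:all} shows that no private mechanism achieves this bound with $\eta=0$.

The question posed in~\cite{jf} concerns only running totals, and a short direct argument answers it in the negative. Suppose that $f_Lf_R=1/(1-z)$, that $f_R$ has square-summable coefficients, and that the first $N$ coefficients of $f_L$ have squared norm $O(\log^2N)$ for all $N\ge2$. Let $\varrho=1-1/N$. Summation by parts shows that $f_L$ has $L_2$ norm $O(\log N)$ on the circle of radius $\varrho$. For $0<a<\pi$, Cauchy--Schwarz gives
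\[
2\log(1+aN)\le\int_{-a}^a\frac{d\vartheta}{|1-\varrho e^{i\vartheta}|}\le O(\log N)\Big(\int_{-a}^a|f_R(\varrho e^{i\vartheta})|^2\,d\vartheta\Big)^{1/2}.
\]
Letting $N\to\infty$ bounds $\int_{-a}^a|f_R(e^{i\vartheta})|^2d\vartheta$ below by a positive constant that does not depend on $a$. This is impossible for a square-integrable function.

\section{Conclusion}

For windows and decaying sums, every private mechanism is matched up to a constant by a tree with one noise scale per level and a rejection step. One family of norms describes both sides of the tradeoff: privacy constrains $\nm{1/s}{(\log(1/\delta))}$, and error at failure probability $\beta$ is governed by $\nm{\bar gs}{(\log(1/\beta))}$. We have not optimized the constants, and they are large.

Our algorithm serves all decay functions at once, but it is tuned to one failure probability. We do not know whether this tuning can be avoided.

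\begin{question}
Is there a $1$-DP mechanism for infinite streams whose error on each window of length $w$ is $O(\operatorname{polylog}(w)+\log(1/\beta))$ with probability $1-\beta$, for all $w$ and all $\beta$ simultaneously?
\end{question}

\begin{thebibliography}{99}\small
\bibitem{bdl} K. Bairaktari, M. E. Dahl and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{bolot} J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov and N. Taft. Private decayed predicate sums on streams. ICDT, 2013. arXiv:1108.6123.
\bibitem{css} T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
\bibitem{cs} E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. PODS, 2003.
\bibitem{dk} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
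\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{fhu} H. Fichtenberger, M. Henzinger and J. Upadhyay. Constant matters: Fine-grained complexity of differentially private continual observation. arXiv:2202.11205, 2022.
\bibitem{ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and K. Wu. On differentially private counting on trees. ICALP, 2023.
\bibitem{hl} C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{hu} M. Henzinger and J. Upadhyay. Improved differentially private continual observation using group algebra. arXiv:2412.02840, 2024.
\bibitem{huu23} M. Henzinger, J. Upadhyay and S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA, 2023.
\bibitem{huu24} M. Henzinger, J. Upadhyay and S. Upadhyay. A unifying framework for differentially private sums under continual observation. SODA, 2024.
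\bibitem{hit} P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. \emph{Israel J. Math.}, 1993.
\bibitem{jf} B. Jacobsen and K. Fawaz. Private continual counting of unbounded streams. NeurIPS, 2025. Corrected version, arXiv:2506.15018.
\bibitem{lt} J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.
\bibitem{ms} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem{su} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 2016.
\end{thebibliography}

\end{document}
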